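# Hamming Compressed Sensing of Dense Gaussian Signals: Adaptivity Saves Θ(n/log n) Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hamming compressed sensing (HCS) asks only for the d-level quantization of a signal. We ask how many of the $n$ linear measurements this saves when the signal has no sparsity at all. Let the entries be i.i.d. standard Gaussian, the signal quantizer be fixed, and the measurements be noiseless. If the sensing matrix is chosen in advance, exact recovery with probability $1/2$ saves only $O(1)$ measurements. If its rows are chosen adaptively, the optimal saving is $\Theta(n/\log n)$, and measurements of $O(\log\log n)$ bits attain it. More generally, when $r\ge\sqrt n$ measurements are omitted, the optimal expected fraction of wrong bins is $\exp(-\Theta(n/r))$, attained with $O(\log(n/r))$ bits per measurement. For a fixed matrix it is at least of order $r/n$. With unquantized measurements, the exponential law extends to strictly log-concave entries whose log-density has a bounded continuous second derivative. It fails for the signs of Laplace entries.**

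## I. Introduction

Compressed sensing (CS) [1][2] recovers $x\in\mathbb R^n$ from $m<n$ linear measurements $y=\Phi x$ by exploiting sparsity. Its quantized versions, including 1-bit CS [3][4], keep only a few bits of each measurement. Hamming compressed sensing, due to Zhou and Tao [5][6], also coarsens the goal. It seeks the bin of each entry of $x$ under a d-level quantizer, given k-level measurements.

One motivation offered in [6] is that quantization discards information, so HCS should depend only weakly on sparsity. This suggests a question: *if the signal has no sparsity at all, can its quantization still be recovered from fewer than $n$ measurements, and from how many fewer?*

Earlier results point toward a negative answer. Wu and Verdú [7] showed that an i.i.d. source with a density needs $m/n\to1$ for almost lossless linear compression. Closest to our question, Haghighatshoar, Abbe and Telatar [8, Lemma 1] consider uniform entries and a uniform quantizer. They conclude that fixed matrices need $m/n\to1$ even to preserve the entropy of the quantized signal. Adaptive rows or thresholds can help for sparse signals [9][10], within the limits established in [11]. However, for linear estimation problems under a Gaussian prior, a given number of adaptive measurements is no better than the same number of fixed ones [12].

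This paper shows that recovering the quantization behaves differently. An adaptive scheme cannot reduce the total variance left in a Gaussian signal, but it can move that variance onto entries that lie far from the bin boundaries. We do this by repeatedly pairing blocks of entries, measuring their difference, and keeping the pairs that pass a test. The pattern of pairing, comparing and discarding is borrowed from advantage distillation [13] and entanglement purification [14]. To our knowledge, neither the resulting saving nor the matching converse has appeared before.

Write $r=n-m$. For Gaussian entries and a fixed signal quantizer, the contributions are:

1) Every fixed matrix has error $\Omega(r/n)$ and exact recovery probability $e^{-\Omega(r)}$. For signs and unquantized measurements we find the optimum exactly, and it involves the Goemans–Williamson constant [15].
2) For $r\ge\sqrt n$, an adaptive scheme with $O(\log(n/r))$-bit measurements and linear-time decoding has error $e^{-\Omega(n/r)}$.
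3) Every adaptive scheme has error $e^{-O(n/r)}$, even with unquantized measurements. The optimal saving for exact recovery is $\Theta(n/\log n)$.

For unquantized measurements, we also find the leading constant when the bin containing zero grows fast enough with $n$, and we treat two kinds of non-Gaussian signals.

## II. Quantization and Sensing Model

The signal encoder $\alpha:\mathbb R\to\{1,\dots,d\}$, $d\ge2$, has boundaries $\mathcal P=\{p_1<\dots<p_{d-1}\}$. Its two outer bins are unbounded. The *sign quantizer* has $\mathcal P=\{0\}$. Until Section VI, $x\sim\mathcal N(0,I_n)$. This is the fully dense test signal of [6] before normalization.

A *scheme* makes at most $m=n-r$ measurements, where $1\le r\le n$. At step $i$ it chooses a row $\phi_i$ and a partition of $\mathbb R$ into at most $k$ intervals, and it observes the interval containing $\langle\phi_i,x\rangle$. For $k=\infty$ it observes the value itself. The choices may depend measurably on earlier observations and on an independent random seed. The scheme is *fixed* if they do not depend on earlier observations.

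Given the output $\hat\alpha_1,\dots,\hat\alpha_n$, the error and the exact recovery probability are

$$\mathcal E=\frac1n\sum_{j}\Pr\big(\hat\alpha_j\ne\alpha(x_j)\big),\qquad \mathcal S=\Pr\big(\hat\alpha_j=\alpha(x_j)\text{ for all }j\big).$$

The expectation of the quantized recovery error used in [6] lies between $\mathcal E/d$ and $\mathcal E$.

Throughout, $g\sim\mathcal N(0,1)$ and $\Psi(t)=\Pr(g>t)$, so that $2\Psi(t)\le e^{-t^2/2}$ for $t\ge0$. We put

$$b=\max_i|p_i|,\qquad V=\mathbb E\,\mathrm{dist}(g,\mathcal P)^2 .$$

For signs, $V=1$. Positive constants $c,C$ depend only on the signal quantizer and the law of an entry, and may change between statements.

## III. Distribution of the Unmeasured Residual

For lower bounds we may fix the seed and give the decoder the unquantized values. We may also orthonormalize the rows and supply new ones for redundant or unused steps. The rows then have a null space $W$ of dimension $r$. Let $\Pi$ be the orthogonal projection onto $W$, and put

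$$\mu=(I-\Pi)x,\qquad \sigma_j^2=\Pi_{jj}\in[0,1],\qquad \sum_j\sigma_j^2=r. \tag{1}$$

Both $\Pi$ and $\mu$ are determined by the observations. We use two standard facts.

Lemma 1. (**Residual**) *If $x$ has a positive continuous density $F$, then given the unquantized observations, its density on $\mu+W$ is proportional to $F$. For the standard Gaussian signal this law is $\mathcal N(\mu,\Pi)$.*

Proof: Use induction on the number of steps. Given the past, the next row is fixed. By Fubini's theorem, conditioning on its value restricts the current density to a hyperplane of the current affine space. ■

Lemma 2. (**Brascamp–Lieb inequality**) *If $Z$ is a Gaussian vector with covariance $\Sigma\preceq I$, then for Borel sets $A_j$,*

$$\Pr(Z_j\in A_j\text{ for all }j)\le\prod_{j:\Sigma_{jj}>0}\Pr(Z_j\in A_j)^{\Sigma_{jj}} .$$

Proof: Ball's form of the inequality [16] states that $\int\prod_j F_j(\langle u_j,y\rangle)^{c_j}dy\le\prod_j(\int F_j)^{c_j}$ for integrable $F_j\ge0$, whenever unit vectors $u_j$ and weights $c_j>0$ satisfy $\sum_j c_ju_ju_j^T=I$. Center $Z$ and take $\sqrt{c_j}\,u_j=\Sigma^{1/2}e_j$. Complete the decomposition with eigenvectors of $I-\Sigma$. Let $F_j$ be the standard normal density restricted to $A_j/\sqrt{c_j}$, and leave it unrestricted for the added vectors. ■

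These facts settle the case of a matrix chosen in advance. Let

$$\kappa=\min_{0<\theta\le\pi}\frac{2\theta}{\pi(1-\cos\theta)}=0.878567\ldots$$

be the Goemans–Williamson constant [15].

Theorem 1. (**Fixed matrices**) *Every fixed scheme, with any $k\le\infty$, has $\mathcal E\ge cr/n$ and $\mathcal S\le e^{-cr}$. For the sign quantizer and $k=\infty$, the least error of a fixed scheme is*

$$\min\Big\{\frac1{\pi n}\sum_j\arcsin\sqrt{s_j}\;:\;s\in[0,1]^n,\ \sum_js_j=r\Big\}\ \ge\ \frac{\kappa r}{2n}. \tag{2}$$

*If $r\le5n/6$, the two sides differ by $O(1/n)$, and a fixed scheme with $k=2$ has error at most $1.0002\,\kappa r/(2n)+O(1/n)$.*

Proof: Here $\Pi$ is deterministic, so $\mu_j\sim\mathcal N(0,1-\sigma_j^2)$. Fix $p\in\mathcal P$. Every bin lies on one side of $p$. Hence, if $\sigma_j>0$, entry $j$ is wrong with probability at least $\mathbb E\,\Psi(|\mu_j-p|/\sigma_j)$.

For $\sigma_j^2\le1/2$, the event $|\mu_j-p|\le\sigma_j$ shows that this is at least $c\sigma_j$. For $\sigma_j^2>1/2$, the event $|\mu_j|\le1$ shows that it is at least $c$. Summing and using (1) gives $\mathcal E\ge cr/n$.

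Next let $x'$ be a conditionally independent copy of $x$ given the observations. By Jensen's inequality, $\mathcal S^2$ is at most the probability that $x$ and $x'$ have the same quantization. The vectors

$$a=\tfrac12(x+x')\sim\mathcal N(0,I-\Pi/2),\qquad h=\tfrac12(x-x')\sim\mathcal N(0,\Pi/2)$$

are independent, and equal quantizations force $|a_j-p|\ge|h_j|$ for all $j$.

Since $\mathrm{Var}\,a_j\in[1/2,1]$, there is $c_0>0$, depending only on $p$, such that $\Pr(|a_j-p|\ge t)\le e^{-2c_0t^2}$ for all $t\ge0$. For $t\le2|p|+1$ this follows from a lower bound on the density, and for larger $t$ from the Gaussian tail. Applying Lemma 2 to $a$ gives

$$\mathcal S^2\le\mathbb E\,e^{-c_0\|h\|_2^2}=(1+c_0)^{-r/2}.$$

For signs, the best output is $\mathrm{sign}(\mu_j)$, with ties broken arbitrarily. By Sheppard's formula it errs with probability $\arcsin(\sigma_j)/\pi$. By Horn's theorem [17], every $s\in[0,1]^n$ with sum $r$ is the diagonal of an orthogonal projection of rank $r$. This proves the formula in (2).

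The substitution $s=(1-\cos\theta)/2$ gives $\arcsin(\sqrt s)/\pi\ge\kappa s/2$, with equality at $0$ and at $s_*=0.8445\ldots$. If $r\le5n/6$, all but one of the $s_j$ can be chosen in $\{0,s_*\}$.

For $k=2$, form $\lfloor r/5\rfloor$ groups of six entries and assign to each entry the sign of its group's sum. Guess $r\bmod5$ further entries and measure the rest directly. The grouped entries have $s_j=5/6$, and $\frac{12}{5\pi}\arcsin\sqrt{5/6}=0.87873\ldots<1.0002\,\kappa$. ■

**Remark:** For dense sign recovery with the best fixed matrix and $r\le 5n/6$, additional measurement bits thus reduce the leading term of the error by at most $0.02\%$. They matter far more once the rows are adaptive.

## IV. Block Merging based Recovery

For a block $B\subset\{1,\dots,n\}$, let $z_B$ be the average of its entries. Two disjoint blocks of equal size satisfy

$$z_B=z_{B\cup B'}+u,\qquad z_{B'}=z_{B\cup B'}-u,\qquad u=\tfrac12(z_B-z_{B'}).$$

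Hence, if $B$ is built by $l$ rounds of merging, each $j\in B$ satisfies

$$x_j=z_B\pm u_1\pm\dots\pm u_l, \tag{3}$$

where $u_i$ is the difference involving $j$ in round $i$, and the signs are known. The block uses $|B|-1$ differences in total.

We look for large blocks in which every $u_1$ is large and all later differences are small. The average $z_B$ is then very unlikely to affect any bin, so it need not be measured. A block that fails a test can be completed by measuring its average. Thus, apart from quantization effects, a failed attempt costs no more than measuring its entries one by one.

Fix a depth $J\ge2$, and put $L=2^J$ and $\Delta=1/(LJ^2)$. Differences and averages pass through a uniform quantizer of step $\Delta$ on $[-J,J)$, with two overload bins. It has $2LJ^3+2$ levels.

**Algorithm 1** Block merging

**Input:** Depth $J$.
**Output:** A partition into active and retired blocks.

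1. Make every singleton an active block.
2. For $l=1$ to $J$:
   - Pair the active blocks in order. Retire the unpaired block, if there is one.
   - For each pair $(B,B')$, observe the interval $A$ containing $u=(z_B-z_{B'})/2$. Replace the pair by $B\cup B'$.
   - If $l=1$, keep the new block active when $A$ is bounded and $A\subset[b+9,\infty)$.
   - If $l\ge2$, keep it active when $A$ meets $[-l2^{-l/2},\,l2^{-l/2}]$.
   - Retire every other new block.

**Algorithm 2** Decoder

**Input:** The blocks and observations of Algorithm 1.
**Output:** $\hat\alpha_1,\dots,\hat\alpha_n$.

1. In each active block, output bin $d$ for the entries that came first in their round-1 pair, and bin $1$ for the others.
2. For each retired block $B$, observe the interval containing $z_B$. Use (3) to obtain an interval containing each $x_j$, $j\in B$.
3. If that interval lies in one bin, output the bin. Otherwise make an *extra measurement* of $x_j$ with the quantizer $\alpha$.

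All rows are multiples of vectors in $\{0,\pm1\}^n$. There are $J+2$ rounds of measurement, and decoding down the merging trees takes $O(n)$ arithmetic operations. If $N_J$ blocks remain active and $X$ extra measurements are made, the total number of measurements is

$$n-N_J+X. \tag{4}$$

If the budget $m$ would be exceeded, the scheme stops and gives an arbitrary output.

## V. Recovery Error Bound

We first show that enough blocks survive.

Lemma 3. (**Surviving blocks**) *Start with $N$ blocks and perform $I$ rounds of pairing and testing, discarding failed and unpaired blocks. Suppose that, given the earlier outcomes, the tests of round $i$ fail independently with a deterministic probability $f_i$, where $\sum_if_i\le1/4$. If $N2^{-I}\ge6r$, then at least $2r$ blocks remain, except with probability $e^{-3r/8}$.*

Proof: Add independent dummy tests so that round $i$ has exactly $\lfloor N2^{-i}\rfloor$ tests. A failure in round $i$ discards at most $2^i$ starting blocks. The loss from failures is therefore bounded by a sum of independent variables. This sum has mean at most $N/4$, and its squared ranges sum to at most $2N2^I$.

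By Hoeffding's inequality, the loss exceeds $N/2$ with probability at most $\exp(-N2^{-I}/16)$. Unpaired blocks account for fewer than $2^I$ starting blocks. Outside the exceptional event, at least $N2^{-I}/2-1\ge2r$ blocks remain. ■

Theorem 2. (**Adaptive recovery**) *If $\sqrt n\le r\le n$ and $k\ge(n/r)\log_2^3(n/r)$, there is a scheme with $\mathcal E\le e^{-cn/r}$.*

Proof: Guessing the most likely bin gives $\mathcal E\le1-1/d$. This proves the claim when $n/r$ is at most any given constant, so assume that $n/r$ is large. Put

$$\gamma=\tfrac16\Pr\big(g/\sqrt2\in[b+10,b+11]\big),$$

and choose $L=2^J$ with $\gamma n/(6r)<L\le\gamma n/(3r)$. Then $J$ is large, and $d\le2LJ^3+2\le k$. We analyze Algorithms 1 and 2 without the budget, and then add the probability of exceeding it.

*Active blocks.* After each round, the null space of the differences is spanned by the indicators of the current blocks. By Lemma 1, given the unquantized differences, the block averages are independent with $z_B\sim\mathcal N(0,1/|B|)$. Given the past, the differences of round $l$ are thus i.i.d. $\mathcal N(0,2^{-l})$.

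In round 1, each of at least $n/3$ pairs passes independently with probability at least $6\gamma$. By Chernoff's bound, at least $\gamma n$ pass, except with probability $e^{-\gamma n/4}\le e^{-3r/8}$. A test in round $l\ge2$ fails with probability at most $e^{-l^2/2}$, and these numbers sum to less than $1/4$. Lemma 3 with $I=J-1$ gives

$$\Pr(N_J<2r)\le2e^{-3r/8}. \tag{5}$$

*Extra measurements.* In a retired block with no overloaded measurement, (3) confines each entry to an interval of length at most $(J+1)\Delta$. An extra measurement of $x_j$ then requires $\mathrm{dist}(x_j,\mathcal P)\le(J+1)\Delta$.

A difference that passes its test is never overloaded. So an overload in a retired block $B$ can occur only in its last difference or its average. Both have the form $|B|^{-1}\sum_{j\in B}\pm x_j$. An overload therefore implies $|B|\le\sum_{j\in B}(|x_j|-J+1)_+$. It follows that

$$X\le\sum_j\xi_j,\qquad \xi_j=\mathbf 1\{\mathrm{dist}(x_j,\mathcal P)\le(J+1)\Delta\}+(|x_j|-J+1)_+ .$$

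The $\xi_j$ are i.i.d., and as $J\to\infty$,

$$\mathbb E e^{\xi_j}-1\le2d(J+1)\Delta+\mathbb E\big[e^{|g|};\,|g|>J-1\big]=o(1/L).$$

Since $n/L<6r/\gamma$, for large $J$ we obtain

$$\Pr(X>r)\le e^{-r}\big(\mathbb Ee^{\xi_1}\big)^n\le e^{-r/2}. \tag{6}$$

By (4)–(6), the budget is exceeded with probability at most $3e^{-3r/8}$.

*Wrong outputs.* Retired blocks are always decoded correctly. In a final active block, every entry has $u_1\ge b+9$ and

$$\sum_{l=2}^J|u_l|\le\sum_{l\ge2}l2^{-l/2}+J\Delta<8 .$$

By (3), all outputs in the block are correct if $|z_B|\le1$. Given the differences, this fails with probability at most $e^{-L/2}$. Therefore

$$\mathcal E\le e^{-\gamma n/(12r)}+3e^{-3r/8}.$$

Since $r\ge n/r$ and $n/r$ is large, the theorem follows. ■

We now show that no choice of rows can improve the order of the exponent.

Theorem 3. (**Adaptive converse**) *For every signal quantizer and every scheme, with any $k\le\infty$,*

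$$\mathcal E\ge\frac rn\,\Psi\Big(1+\sqrt{nV/r}\Big), \tag{7}$$

$$\mathcal S\le\exp\Big(-r\,\Psi\big(3+\sqrt{nV/r}\big)\Big)+2e^{-r/2}. \tag{8}$$

*In particular, $\mathcal E\ge e^{-Cn/r}$.*

Proof: Condition on the observations and put $\rho_j=\mathrm{dist}(\mu_j,\mathcal P)$. The output bin lies on one side of the boundary nearest to $\mu_j$. So if $\sigma_j>0$, the conditional error probability $\varepsilon_j$ of entry $j$ is at least $\Psi(\rho_j/\sigma_j)$.

The function $t\mapsto\Psi(\sqrt t)$ is convex and decreasing. Jensen's inequality with weights $\sigma_j^2/r$ gives

$$\sum_j\varepsilon_j\ \ge\ \sum_j\sigma_j^2\varepsilon_j\ \ge\ r\,\Psi\big(\|\rho\|_2/\sqrt r\big). \tag{9}$$

By Lemma 2 and (9), the conditional probability of exact recovery is at most

$$\prod_{j:\sigma_j>0}(1-\varepsilon_j)^{\sigma_j^2}\le\exp\Big(-r\,\Psi\big(\|\rho\|_2/\sqrt r\big)\Big). \tag{10}$$

Let $D(x)=(\sum_j\mathrm{dist}(x_j,\mathcal P)^2)^{1/2}$. The triangle inequality gives $\|\rho\|_2\le D(x)+\|x-\mu\|_2$. Here $\mathbb ED(x)\le\sqrt{nV}$. By Lemma 1, $\|x-\mu\|_2$ is distributed as the norm of a standard Gaussian vector in $\mathbb R^r$. Thus $\mathbb E\|\rho\|_2\le\sqrt{nV}+\sqrt r$. Since $\Psi$ is convex and decreasing on $[0,\infty)$, averaging (9) proves (7).

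Both $D$ and the norm are 1-Lipschitz. By Gaussian concentration, each exceeds its mean by $\sqrt r$ with probability at most $e^{-r/2}$. Outside these two events, $\|\rho\|_2\le\sqrt{nV}+3\sqrt r$. Averaging (10) proves (8). ■

Let $r^*$ be the largest saving $r$ for which some scheme with k-level measurements has $\mathcal S\ge1/2$.

Corollary 1. (**Amount of measurements**) *Fix the signal quantizer and let $C\ln n\,(\ln\ln n)^3\le k\le\infty$. As $n\to\infty$,*

$$c\,\frac n{\ln n}\ \le\ r^*\ \le\ \Big(\frac V2+o(1)\Big)\frac n{\ln n}. \tag{11}$$

*The lower bound is attained with $\mathcal S\ge1-1/n$. Fixed schemes with $\mathcal S\ge1/2$ have $r=O(1)$.*

Proof: Take $r=\lfloor cn/(2\ln n)\rfloor$ with $c$ from Theorem 2. Then $1-\mathcal S\le n\mathcal E\le1/n$.

Conversely, fix $\epsilon>0$ and suppose $r\ge(1+\epsilon)Vn/(2\ln n)$. Then

$$r\,\Psi\big(3+\sqrt{nV/r}\big)\ge n^{1-1/(1+\epsilon)-o(1)}\to\infty,$$

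so (8) gives $\mathcal S\to0$. The last statement follows from Theorem 1. ■

**Remark:** For signs, both adaptivity and $k>2$ are needed. With $k=2$ and a given seed, there are at most $2^m$ possible outputs, while the $2^n$ sign patterns are equally likely. Hence $\mathcal S\le2^{-r}$ even for adaptive schemes.

The factor $1/2$ in the converse cannot be lowered uniformly over quantizers.

Corollary 2. (**Wide central bin**) *Let $k=\infty$ and let the quantizer depend on $n$. If $p=\mathrm{dist}(0,\mathcal P)$ satisfies $p^2/\ln\ln n\to\infty$, then*

$$r^*=(1+o(1))\,n\min\Big\{1,\frac{p^2}{2\ln n}\Big\}.$$

Proof: We have $|\sqrt V-p|\le1$. The upper bound follows from (8) as above, together with $r\le n$.

For the lower bound, put $\tau=2\sqrt{\ln\ln n}=o(p)$ and

$$R=\Big\lfloor n\min\Big\{1,\frac{(p-\tau)^2}{2\ln n}\Big\}\Big\rfloor .$$

By Horn's theorem, choose $n-R$ rows whose null-space projection has constant diagonal $R/n$, and let $\mu$ be the resulting conditional mean. Measure directly each entry with $|\mu_j|>\tau$, and output $\alpha(0)$ for the others.

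The expected number of direct measurements is at most $n/\ln^2n$. By Markov's inequality, it is at most $n/\ln n=o(R)$ with probability tending to one. An error requires $|x_j-\mu_j|\ge p-\tau$ for some $j$. This has probability at most $2n\Psi(\sqrt{2\ln n})\to0$. ■

**Remark:** The constant $c$ produced by our proof is extremely small, so (11) is an asymptotic statement and we make no claim of practical gain. We have not determined the leading constant for signs, or whether a bounded $k$ suffices in (11).

## VI. Beyond Gaussian Signals

The analysis of Algorithm 1 uses the independence of Gaussian sums and differences. The exponential law does not need this independence, but it can fail when the log-density is linear inside the bins. In this section the entries are i.i.d. and $k=\infty$. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over all schemes.

### A. Strictly log-concave entries

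Theorem 4. (**Curved log-density**) *Let each entry have density $e^{-U}$, where $U\in C^2(\mathbb R)$ is strictly convex and $U''\le\beta<\infty$. For a fixed signal quantizer and $\sqrt n\le r\le n$,*

$$e^{-Cn/r}\le\mathcal E^*\le e^{-cn/r}.$$

Proof: *Lower bound.* Let $\nu$ be the conditional law in Lemma 1. For $w\in W$, let $\nu_w$ be the law of $x-w$ under $\nu$. Integration by parts gives $\mathbb E_\nu\sum_jw_jU'(x_j)=0$. Hence

$$\mathrm{KL}(\nu\|\nu_w)=\mathbb E_\nu\sum_j\big[U(x_j+w_j)-U(x_j)\big]\le\beta\|w\|_2^2/2.$$

By data processing, $\nu(A)=1/2$ implies $\nu_w(A)\ge\frac14e^{-\beta\|w\|_2^2}$.

Fix $p\in\mathcal P$. For $\sigma_j>0$, let $t_j$ be the median of $x_j$ under $\nu$, and take $w=(p-t_j)\Pi e_j/\sigma_j^2$. Apply the last bound to $\{x_j>t_j\}$ and to its complement. It shows that each side of $p$ has conditional probability at least

$$\tfrac14\exp\big(-\beta(p-t_j)^2/\sigma_j^2\big).$$

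Since $t_j$ is a median, $(p-t_j)^2\le2\mathbb E_\nu(x_j-p)^2$. Jensen's inequality, first with weights $\sigma_j^2/r$ and then over the observations, gives

$$\mathcal E\ge\frac r{4n}\exp\Big(-\frac{2\beta n}r\,\mathbb E(x_1-p)^2\Big).$$

*Upper bound.* As before, assume that $n/r$ is large. Choose $a\notin\mathcal P$ and put $h=\mathrm{dist}(a,\mathcal P)/4$. Split the entries into groups of even size $M$, and measure any remainder directly.

Let $s\in\{\pm1\}^M$ have sum zero, and write a group as $y+zs$ with $y\perp s$. Observe $y$ using $M-1$ measurements. At $y=a\mathbf 1$, the conditional density of $z$ is proportional to

$$\exp\Big(-\tfrac M2\big[U(a+z)+U(a-z)\big]\Big).$$

The bracket is even and strictly convex, so the second moment tends to zero as $M\to\infty$. Fix $M$ so that it is below $h^2/500$. Log-concave densities have exponential tails, so by dominated convergence the same bound holds for $y$ in a neighborhood of $a\mathbf 1$. Shrink this neighborhood so that $\|y-a\mathbf 1\|_\infty\le h$ on it.

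Call a group a *seed* if its $y$ lies in this neighborhood. This has positive probability. So for some constant $\gamma>0$ there are at least $\gamma n$ seeds, except with probability $e^{-\gamma n/4}$.

Choose $I$ with $\gamma n/(12r)<2^I\le\gamma n/(6r)$, and merge the seeds for $I$ rounds. In round $i$, measure $(z-z')/2$ for each pair. Keep the pair if the absolute value is at most $\eta_i=h2^{-i/4}/6$, and give it the residual $(z+z')/2$. Every discarded group or block is determined exactly by one more measurement. On the final blocks, output $\alpha(a)$. This saves one measurement per final block.

Given only the pass and fail outcomes, the surviving blocks of each round are i.i.d. Let $v_i$ be the variance of their residual, and let $f_i$ be the failure probability in round $i$. Chebyshev's inequality and conditioning on a pass give

$$v_0\le\frac{h^2}{500},\qquad f_i\le\frac{v_{i-1}}{2\eta_i^2},\qquad v_i\le\frac{v_{i-1}}{2(1-f_i)} .$$

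By induction, $v_i\le\frac43\,2^{-i}v_0$ and $f_i\le2^{-i/2}/10$, so $\sum_if_i<1/4$. By Lemma 3, the budget is exceeded with probability at most $2e^{-3r/8}$.

Since $\sum_i\eta_i<h$, the seed residuals in a final block differ by less than $2h$. A wrong output requires one of them to have $|z|\ge3h$, and hence all of them to have $|z|>h$. Let $\pi_i$ be the probability that all seeds of a surviving round-$i$ block have $|z|>h$. Then $\pi_0\le1/500$ and $\pi_i\le\pi_{i-1}^2/(1-f_i)\le2\pi_{i-1}^2$. Thus $\pi_I\le e^{-2^I}$, and

$$\mathcal E\le e^{-2^I}+2e^{-3r/8}\le e^{-cn/r}.\qquad ■$$

### B. Laplace entries

Theorem 5. (**Piecewise linear log-density**) *For entries with density $e^{-|t|}/2$, the sign quantizer, and $1\le r\le n$,*

$$\mathcal E^*=\Theta\Big(\frac{r}{n\ln(en/r)}\Big).$$

Proof: *Lower bound.* Let $\hat s\in\{\pm1\}^n$ be the output, and let $x'$ be a conditionally independent copy of $x$ given the observations. The divergence of $(x-x')e^{-\|x\|_1}$ on the $r$-dimensional space $\mu+W$ integrates to zero. By Lemma 1, this gives

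$$\mathbb E\langle\mathrm{sign}(x),x-x'\rangle=r.$$

By symmetry, $\mathbb E\langle\hat s,x-x'\rangle=0$. Subtracting,

$$r\le2\sum_j\mathbb E\big[\,|x_j|+|x_j'|\,;\ \hat s_j\ne\mathrm{sign}(x_j)\big].$$

Both $|x_j|$ and $|x'_j|$ are standard exponential. The integral of such a variable over an event of probability $\varepsilon$ is at most $\varepsilon\ln(e/\varepsilon)$. By concavity, $r/n\le4\mathcal E\ln(e/\mathcal E)$, which gives the lower bound.

*Upper bound.* If $n/r<36$, measure $m$ entries directly and guess the rest. Otherwise measure the sums $S$ of $\lfloor n/2\rfloor$ disjoint pairs. On the $r$ pairs with the largest $|S|$, output $\mathrm{sign}(S)$ for both entries. Determine all other entries exactly, for a total of $n-r$ measurements.

Given $S$, an entry has density proportional to $e^{-|t|-|S-t|}$. A guessed pair therefore has $1/(1+|S|)$ errors on average. Also $\Pr(|S|>t)=(1+t/2)e^{-t}$.

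For $t=\frac12\ln(n/r)$, the number of sums with $|S|>t$ is binomial with mean at least $\sqrt{nr}/3\ge2r$. By Chebyshev's inequality, it is below $r$ with probability at most $12/\sqrt{nr}$. Therefore

$$\mathcal E\le\frac rn\Big(\frac1{1+t}+\frac{12}{\sqrt{nr}}\Big)=O\Big(\frac r{n\ln(en/r)}\Big).\qquad ■$$
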